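# As Smooth as the Truth: At What Price?

Claude

*Autonomous unpublished manuscript*

## Abstract

With high probability, wavelet shrinkage returns a curve whose norm in many smoothness spaces is at most a constant times the norm of the true curve. Donoho, Johnstone, Kerkyacharian and Picard regard the logarithmic factors in its risk as the price of this guarantee. We ask how far the guarantee can be improved, for periodic functions in Gaussian white noise of level $n^{-1/2}$, under $L^2$ loss.

Any constant above one is asymptotically free. Every estimator can be modified to satisfy $\|\hat f^{(k)}\|_p\le(1+\gamma)\|f^{(k)}\|_p$, with high probability, for all $1\le k\le m$ and $1\le p\le\infty$. Its maximum risk over each Besov or Triebel ball with $\sigma>1/p$ grows by at most a factor $1+o(1)$. The constant one costs a power of $n$. For $m\ge3$ it forces mean squared error of order at least $n^{-4/(2m+1)}$ on a Hölder ball where the minimax rate is $n^{-2m/(2m+1)}$. This exponent is exact when only $p=\infty$ is required. Finally, if one constant must serve every order $k$ at a given $p$, consistency is possible exactly when that constant is at least $2\|\cos\|_p\|\cos\|_{p'}$. For $p=1$ and $p=\infty$ this equals $4/\pi$.

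**Key Words and Phrases:** Minimax Estimation, De-Noising, Sobolev Seminorms, Total Variation, Saturation, Euler Splines, Simultaneous Near-Minimizers.

## 1 Classical Shrinkage

Let $y\sim N(\theta,\epsilon^2)$, and estimate $\theta$ by $\hat\theta=\mathrm{sgn}(y)(|y|-t)_+$. Unless the noise exceeds $t$,

$$|\hat\theta|\le|\theta|. \tag{1}$$

With $n$ means and $t=\epsilon\sqrt{2\log n}$, it is very likely that (1) holds in every coordinate. The estimate then inherits every upper bound on $\theta$ in a solid orthosymmetric norm.

Two features of this argument concern us. The threshold puts a logarithm into the risk. And the argument reaches only norms with a common unconditional basis, and those only up to constants of equivalence.

## 2 Smoothness Guarantees for Curves

### 2.1 The Setting

We observe $dY=f\,dt+n^{-1/2}dW$ on the circle $\mathbb R/\mathbb Z$, with $f\in L^2$ and $n\ge8$. Estimators may be randomized. The risk is

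$$R(\hat f,f)=(E_f\|\hat f-f\|_2^2)^{1/2}.$$

**Definition.** For a family $\mathcal J$ of seminorms, $\hat f$ is *$(\mathcal J,C_1,\alpha)$-smooth* if

$$P_f\{J(\hat f)\le C_1J(f)\ \ \forall J\in\mathcal J\}\ge1-\alpha\qquad\text{for every } f\in L^2. \tag{2}$$

We use two scales.

- The *Sobolev scale* $\mathcal S_m$ consists of $J_{k,p}(f)=\|f^{(k)}\|_p$ for $1\le k\le m$ and $1\le p\le\infty$. Derivatives are distributional, and the value $+\infty$ is allowed. For $p=1$ we take the total mass of the measure $f^{(k)}$, so $J_{1,1}$ is total variation.
- The *wavelet scale* $\mathcal B_m$ consists of the Besov and Triebel sequence norms of [10, §5.3.2], in a periodic orthonormal wavelet basis, for $0\le\sigma\le m$ and $1\le p,q\le\infty$.

The letters $c,C$ denote positive constants depending only on $m$, unless stated otherwise. Derivatives of periodic functions have mean zero, so

$$\Big\|g-\int g\Big\|_\infty\le J_{k,p}(g),\qquad J_{k,\infty}(g)\le J_{k+1,p}(g). \tag{3}$$

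### 2.2 What Is Known

⋆ Donoho [8] proved that soft thresholding satisfies (2) over a range of Besov and Triebel function norms, with constants depending on the space and the wavelet. This is Theorem 1 of [10]. Total variation and the Lipschitz seminorm lie outside its range. Haltmeier and Munk [14] treat redundant frames.

⋆ Donoho [8] also showed that a logarithm in the risk is unavoidable if (1) is required coordinatewise. In [10, §3.4] such factors are described as necessary, in a sense, for estimators satisfying Theorem 1 of that paper.

⋆ Minimizing one seminorm over a confidence region gives $C_1=1$ for that seminorm. See Donoho [7], Davies, Kovac and Meise [5], Grasmair, Li and Munk [13], and del Álamo, Li and Munk [6]. The risk bounds for these multiscale estimators again carry logarithms.

⋆ Cai's block thresholding [2] removes the logarithm over a range of Besov balls. It retains one consequence of (2): the zero function is usually estimated by zero.

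### 2.3 Three Questions

Does (2) itself force logarithms? Can the endpoint norms be included along with the others? How small can $C_1$ be for the classical seminorms? We know of no earlier lower bound on risk that depends on the value of $C_1$.

## 3 The Price of Smoothness

### 3.1 The Method

Our estimators start from an arbitrary pilot estimate and take three steps.

1. Move the pilot to a curve $x$ that is very near each of many seminorm balls containing $f$.
2. For each seminorm in a finite list, find a nearly smoothest curve very near $x$.
3. Return the curve closest to $x$ that is about as smooth as all of these at once.

Here "very near" means within $n^{-1/2}$ times logarithms, which is far less than the distance from $x$ to $f$.

### 3.2 Basic Results

#### 3.2.1 A constant above one is asymptotically free.

For $\mathcal S_m$, let $V$ be the Fejér mean of degree $n^4$. For $\mathcal B_m$, let $V$ project onto the first $2^{\lceil4\log_2n\rceil}$ wavelets. In both cases $J(Vf)\le J(f)$ throughout the scale.

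**Theorem 1.** *Let $\mathcal J$ be either $\mathcal S_m$ or $\mathcal B_m$. Let $1/n\le\gamma\le1$ and $\lambda=(1-1/\log n)^{1/2}$. For every estimator $\tilde f$ there is a $(\mathcal J,1+\gamma,1/n)$-smooth estimator $\hat f$ such that, whenever $\|f\|_2\le n$,*

$$R(\hat f,f)\le\lambda^{-1}R(\tilde f,\lambda f)+C\Big(\frac{\log n}{\gamma}\Big)^{2m+6}n^{-1/2}+\|f-Vf\|_2. \tag{4}$$

Take $\gamma$ fixed, or $\gamma=1/\log n$. Let $\mathcal F$ be a Besov or Triebel ball with $\sigma>1/p$, within the regularity of the wavelet if one is used. Its minimax risk is at least of order $n^{-\sigma/(2\sigma+1)}$ [10]. On $\mathcal F$ we have $\|f-Vf\|_2=O(n^{-4\min(\sigma,1/2)})$, and $\lambda\mathcal F\subset\mathcal F$. Therefore

$$\sup_{\mathcal F}R(\hat f,f)\le(1+o(1))\sup_{\mathcal F}R(\tilde f,f),$$

with the same $\hat f$ for every such ball. The exact rates of SureShrink [9], or the exact constants of Efroimovich and Pinsker [11], thus survive the modification.

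#### 3.2.2 The constant one costs a power of $n$.

Let $\mathcal H_m=\{f:\|f\|_\infty\le1,\ \|f^{(m)}\|_\infty\le1\}$. Its minimax risk is of order $n^{-m/(2m+1)}$.

**Theorem 2.** *Let $m\ge3$.*

*[1] Let $e^{-n}\le\alpha\le1/8$, $\eta=\sqrt{\log(1/\alpha)/n}$ and $0\le\gamma\le c$. Every $(\{J_{m-2,\infty},J_{m,\infty}\},1+\gamma,\alpha)$-smooth estimator satisfies*

$$\sup_{\mathcal H_m}R(\hat f,f)\ge c\min\{\eta^{4/(2m+1)},\ \eta\,\gamma^{-(2m-3)/4}\}. \tag{5}$$

*For $\gamma=0$ the second term is $+\infty$, and the bound holds at a single function independent of $n$.*

*[2] There is a $(\{J_{1,\infty},\dots,J_{m,\infty}\},1,1/n)$-smooth estimator with*

$$\sup_{\mathcal H_m}R(\hat f,f)\le C(\log n/n)^{2/(2m+1)}.$$

Under the constraint in [2], the best mean squared error is therefore of exact order $(\log n/n)^{4/(2m+1)}$.

A constant valid for all $1<p<\infty$ is also valid for $p=\infty$. So the lower bound applies even if the guarantee is requested only for the Sobolev spaces covered by [10].

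#### 3.2.3 Across all orders, the best constant is explicit.

Let $1/p+1/p'=1$ and $c_p=2\|\cos2\pi t\|_p\|\cos2\pi t\|_{p'}$. Then $c_2=1$, $c_p>1$ for $p\ne2$, and $c_1=c_\infty=4/\pi$.

**Theorem 3.** *Fix $1\le p\le\infty$. The following are equivalent.*

*(a) $C_1\ge c_p$.*

*(b) There are $(\{J_{k,p}:k\ge1\},C_1,\alpha_n)$-smooth estimators, with $\alpha_n\to0$, such that $\|\hat f_n-f\|_2\to0$ in probability for each $f\in L^2$.*

### 3.3 Interpretation

For $L^2$ loss and $p,q\ge1$, the logarithms come from the coordinatewise requirement (1). The norm guarantee (2) does not need them.

The real obstruction is at $C_1=1$. For $m=3$, forbidding any exaggeration of the maximal first and third derivatives changes the mean squared error from $n^{-6/7}$ to $n^{-4/7}$, up to logarithms. For larger $m$ the constrained rate becomes slower, although the class shrinks.

Put $b=n^{-1/(2m+1)}$, the usual bandwidth. The unconstrained error is $b^m$. The constrained error is $b^2$, which is the bias of a positive kernel. Theorem 2 is thus a statistical counterpart of Korovkin's saturation theorem for positive linear operators [17], valid for nonlinear estimators as well.

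## 4 A Replacement for (1) without a Basis

The first step of the method rests on a principle that needs no orthosymmetry: *one estimate can nearly inherit many convex properties of the truth, however the convex sets are arranged.*

**Theorem 4.** *Let $y\sim N(\theta,\epsilon^2I)$ in a Euclidean space. Let $a$ be a point, and let $\Gamma_1,\dots,\Gamma_M$ be closed convex sets containing $0$. There is an estimator $\bar x$, with $|\bar x|\le|a|$, such that for every $\theta$*

$$E|\bar x-\theta|^2\le|a-\theta|^2+2\epsilon^2\log2. \tag{6}$$

*Moreover, for every $i$ with $\theta\in\Gamma_i$,*

$$E\,\mathrm{dist}^2(\bar x,\Gamma_i)\le2\epsilon^2\log(2M),\qquad E\exp\Big(\frac{\mathrm{dist}^2(\bar x,\Gamma_i)}{8\epsilon^2}\Big)\le\sqrt{2M}. \tag{7}$$

Neither the dimension nor the entropy of the sets appears. Their number takes the place of the number of coordinates in the threshold of Section 1.

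## 5 Proof of Theorems 1 and 2

Theorems 3 and 4 and the three lemmas below are proved in the Appendix.

### 5.1 Translation into a Deterministic Problem

Let $\mathcal T\subset L^2$ be finite-dimensional, with orthogonal projection $P$. Let $V=VP$ be a linear contraction of $L^2$ into $\mathcal T$. For an integer $A\ge1$, let $J_1,\dots,J_M$ be seminorms on $\mathcal T$ with $M\le n^A$ and

$$n^{-A}\,\mathrm{dist}(u,\ker J_i)\le J_i(u)\le n^A\|u\|_2. \tag{8}$$

**Proposition 1.** *Let $0<\tau\le1/2$, $\lambda=\sqrt{1-\tau}$ and $\delta=C_A\sqrt{\log n/(\tau n)}$, where $C_A\ge1$ is large enough in terms of $A$. For every $\tilde f$ there are $\mathcal T$-valued estimators $x,g_1,\dots,g_M$ with these properties.*

*(a) Always, $\|x\|_2\le n$ and $\|g_i-x\|_2\le\delta$.*

*(b) For every $f$, with probability at least $1-n^{-3}$, $J_i(g_i)\le J_i(Vf)$ for all $i$.*

*(c) If $\|f\|_2\le n$, then $R(x,f)\le\lambda^{-1}R(\tilde f,\lambda f)+\delta+\|f-Vf\|_2$.*

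**Proof.** With an independent Brownian motion $W'$, form

$$Y'=Y+\sqrt{\tfrac{\tau}{(1-\tau)n}}\,W',\qquad Y''=Y-\sqrt{\tfrac{1-\tau}{\tau n}}\,W'.$$

These are independent. Also, $\lambda Y'$ observes $\lambda f$ at noise level $n^{-1/2}$, and $Y''$ observes $f$ at level $(\tau n)^{-1/2}$. Let $a$ be the projection of $\lambda^{-1}\tilde f(\lambda Y')$ onto the ball of radius $n$ in $\mathcal T$.

Put $s=n^{-A-1}$. Conditionally on $Y'$, apply Theorem 4 to the coordinates of $Y''$ in $\mathcal T$, with $\theta=Pf$ and the sets

$$\Gamma_{i,t}=\{u\in\mathcal T:J_i(Vu)\le t\},\qquad t=s,2s,\dots,n^{A+1}.$$

There are at most $n^{3A+2}$ sets. By (7) and a union bound, with probability at least $1-n^{-3}$ the point $\bar x$ is within $\delta/2$ of each set that contains $\theta$.

Set $x=V\bar x$. Then $\|x-f\|_2\le\|\bar x-\theta\|_2+\|Vf-f\|_2$, so (6) gives (c).

Let $t_i$ be the least level with $\mathrm{dist}(\bar x,\Gamma_{i,t_i})\le\delta/2$. The top level qualifies, by (8). Let $u_i$ be the nearest point of $\Gamma_{i,t_i}$, and let $v_i$ be the component of $Vu_i$ orthogonal to $\ker J_i$. Define

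$$g_i=Vu_i-(s/t_i)v_i.$$

Then $J_i(g_i)\le t_i-s$. By (8), $\|g_i-Vu_i\|_2\le1/n$, which gives (a).

If $t_i=s$, then $J_i(g_i)=0$. Otherwise, on the event above, minimality of $t_i$ implies $\theta\notin\Gamma_{i,t_i-s}$. That is, $J_i(Vf)>t_i-s$. This gives (b). ∎

Both scales satisfy (8) on the range of their operator $V$, with $A$ depending only on $m$. For $\mathcal S_m$ this follows from (3) and Bernstein's inequality. For $\mathcal B_m$ it follows from the definition of the sequence norms.

### 5.2 Solution of the Deterministic Problem

We now have several nearby curves, each smooth in its own sense. We need one nearby curve that is smooth in all these senses. With some slack in the constant, such a curve exists.

**Lemma 1.** *Let $x$ and $d>0$ be continuous and periodic. Suppose $|x(s)-x(t)|\le\min d$ whenever $|s-t|\le\rho_0$, where $0<\rho_0\le1$. Put $\ell=1+\log(1/\rho_0)$. For $0<\gamma\le1$ there is $h$ with*

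$$\|h-x\|_2\le C(\ell/\gamma)^{2m+4}\|d\|_2$$

*such that $J(h)\le(1+C\gamma)J(g)$ for every $J\in\mathcal S_m$ and every smooth periodic $g$ with $|g-x|\le d$.*

Without slack, the distance can be much larger. The next two lemmas give its exact order for $p=\infty$ and $m\ge3$. In these lemmas, and in the proof of Theorem 2, we write $J_k=J_{k,\infty}$.

**Lemma 2.** *Let $g_1,\dots,g_m$ be smooth, with $J_m(g_m)\le1$ and $\|g_k-g_m\|_2\le\delta$. There is $h$ with $J_k(h)\le J_k(g_k)$ for all $1\le k\le m$ and $\|h-g_m\|_2\le C\delta^{4/(2m+1)}$.*

Let $\phi\in\mathcal H_m$ be the Euler spline, defined by $\int\phi=0$ and $\phi^{(m)}=\mathrm{sgn}\cos2\pi t$.

**Lemma 3.** *There are $c_0,C_0>0$, depending only on $m$, with the following property. For $0<b\le1/8$ there is $g_b$ with $\|g_b-\phi\|_2\le C_0b^{m+1/2}$ such that, for every $\gamma\ge0$, the inequalities*

$$J_m(h)\le(1+\gamma)J_m(\phi),\qquad J_{m-2}(h)\le(1+\gamma)J_{m-2}(g_b)$$

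*imply $\|h-\phi\|_2\ge2c_0b^2-\gamma$.*

### 5.3 Upper Bounds

#### 5.3.1 Theorem 1 for the Sobolev Scale

It suffices to obtain the constant $1+C\gamma$ and then divide $\gamma$ by $C$.

Put $N=n^4$. Choose an integer $Q\le C\gamma^{-1}\log n$ with $(2QN+1)^{1/Q}\le1+\gamma$. Apply Proposition 1 with $\tau=1/\log n$ to the $M=mQ$ seminorms $J_{k,r}$ with $1/r\in\{1/Q,2/Q,\dots,1\}$. Let $\hat f$ be the point nearest $x$ in the closed convex set

$$\{h:\ J(h)\le(1+C\gamma)\min_iJ(g_i)\ \ \forall J\in\mathcal S_m\},$$

with $C$ from Lemma 1.

Use that lemma with $d=\delta+\max_i|g_i-x|$, so that $\|d\|_2\le(1+\sqrt M)\delta$. Since $x$ has degree at most $N$ and norm at most $n$, we may take $\rho_0=n^{-C}$. Hence, always,

$$\|\hat f-x\|_2\le C(\gamma^{-1}\log n)^{2m+6}n^{-1/2}.$$

Together with (c), this proves (4).

For the guarantee, fix $p$ and take $r$ on the grid with $0\le1/r-1/p\le1/Q$. Let $T$ be a trigonometric polynomial of degree at most $N$. Cauchy–Schwarz applied to the coefficients of $T^Q$ gives

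$$\|T\|_\infty^{2Q}\le(2QN+1)\int|T|^{2Q}\le(2QN+1)\|T\|_\infty^{2Q-r}\|T\|_r^r.$$

It follows that $\|T\|_p\le(2QN+1)^{1/r-1/p}\|T\|_r\le(1+\gamma)\|T\|_r$. On the event in (b), the curve $g_i$ attached to $J_{k,r}$ therefore satisfies

$$J_{k,p}(g_i)\le(1+\gamma)J_{k,r}(g_i)\le(1+\gamma)J_{k,r}(f)\le(1+\gamma)J_{k,p}(f).$$

This gives (2) for all $k$ and $p$ at once. ∎

#### 5.3.2 Theorem 1 for the Wavelet Scale

On the range of $V$, moving each of $\sigma,1/p,1/q$ by at most $\xi$ changes a sequence norm by a factor at most $n^{C\xi}$. So $M\le C(\gamma^{-1}\log n)^3$ norms approximate every member of $\mathcal B_m$ there, within a factor $\sqrt{1+\gamma}$ in both directions. Apply Proposition 1 to these norms, with $\tau=1/\log n$.

In each wavelet coordinate, give $\hat f$ the coefficient of least modulus among those of $g_1,\dots,g_M$. Then

$$\|\hat f-x\|_2^2\le\sum_i\|g_i-x\|_2^2\le M\delta^2,$$

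which yields (4). The norms are solid, so on the event in (b) we have $J_i(\hat f)\le J_i(g_i)\le J_i(Vf)$ for all $i$. Consequently $J(\hat f)\le(1+\gamma)J(Vf)\le(1+\gamma)J(f)$ throughout $\mathcal B_m$. ∎

#### 5.3.3 Theorem 2, Part [2]

Apply Proposition 1 to $J_1,\dots,J_m$, with $\tau=1/2$ and the Fejér mean $V$. As pilot use a Fourier projection estimate with risk $O(n^{-m/(2m+1)})$ on $\mathcal H_m$. Let $\hat f$ be the point nearest $x$ in $\{h:J_k(h)\le J_k(g_k)\ \forall k\le m\}$. By (b), this estimator has the required smoothness.

Let $f\in\mathcal H_m$. On the event in (b), $J_m(g_m)\le1$, and Lemma 2 gives $\|\hat f-x\|_2\le C\delta^{4/(2m+1)}$. Off that event, $\|\hat f-x\|_2\le\|x\|_2\le n$, which contributes at most $1/n$ to the mean square. Combining these with (c) proves the claim. ∎

### 5.4 Lower Bound

We prove Theorem 2, part [1]. Take $b_0=c_1\eta^{2/(2m+1)}$, with $c_1$ so small that $b_0\le1/8$ and $C_0^2b_0^{2m+1}\le\eta^2/3$. For $\gamma\le c_0/64$, put

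$$b=\max(b_0,\sqrt{\gamma/c_0}),\qquad\nu=\lceil(b/b_0)^{(2m+1)/(2m)}\rceil.$$

Define $f(t)=\nu^{-m}\phi(\nu t)$ and $g(t)=\nu^{-m}g_b(\nu t)$. Then $f\in\mathcal H_m$ and $n\|f-g\|_2^2\le\frac13\log(1/\alpha)$. When $\gamma=0$ we have $f=\phi$.

The event $B=\{J_{m-2}(\hat f)>(1+\gamma)J_{m-2}(g)\}$ has $P_g(B)\le\alpha$. By Cauchy–Schwarz for the likelihood ratio,

$$P_f(B)\le\big(\alpha\,e^{n\|f-g\|_2^2}\big)^{1/2}\le\alpha^{1/3}\le1/2.$$

So with $P_f$-probability at least $3/8$, both

$$J_m(\hat f)\le(1+\gamma)J_m(f)\qquad\text{and}\qquad J_{m-2}(\hat f)\le(1+\gamma)J_{m-2}(g).$$

On this event, average $\hat f$ over translations by multiples of $1/\nu$. This increases neither seminorm, nor the distance to $f$. Write the average as $\nu^{-m}h(\nu t)$. Then $h$ satisfies the hypotheses of Lemma 3, and $\gamma\le c_0b^2$. Hence

$$\|\hat f-f\|_2\ge c_0\nu^{-m}b^2\ge c\,\eta\,b^{3/2-m}.$$

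Substituting the two possible values of $b$ gives (5). ∎

## 6 Discussion

### 6.1 Scope

The upper bounds concern $L^2$ loss, and we make no claim about computation. Theorem 1 supplies one estimator for each of its two scales. It does not cover the quasi-norms with $p<1$ or $q<1$.

Inequality (5) shows that some power of $1/\gamma$ is needed in (4), but we have not identified the best power. At $C_1=1$, our lower bound holds for all of $\mathcal S_m$. The matching upper bound covers its $p=\infty$ members only.

### 6.2 Relations to Other Work

The construction in Theorem 4 adapts the fixed-point method for regret against transformations, due to Stoltz and Lugosi [19] and Gordon, Greenwald and Marks [12]. Projection-type transformations appear in Cai et al. [3]. Averaging along the path is the progressive mixture device of Catoni [4] and Yang [20]. Here these tools control the distance to sets containing the truth, in addition to the risk.

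Lemma 1 belongs with the near-minimizers studied by Kislyakov and Kruglyak [15]. Its proof uses mollification with a variable step, as in Burenkov [1], and a local choice of window in the spirit of Lepski, Mammen and Spokoiny [18]. The Euler spline of Lemma 3 is the extremal function in Kolmogorov's inequality between derivatives [16].

## 7 Appendix

### 7.1 Proof of Theorem 4

Scale to $\epsilon=1$. Adding an independent Brownian bridge to $sy$ produces a path $Y_s=s\theta+W_s$, $0\le s\le1$, where $W$ is a standard Brownian motion.

Put $\Gamma_0=\{a\}$, and let $P_i$ be the projection onto $\Gamma_i$. For positive weights $w=(w_0,\dots,w_M)$, let $x(w)$ minimize $\sum_iw_i\,\mathrm{dist}^2(x,\Gamma_i)$. The term $i=0$ makes the objective strongly convex. So $x(w)$ is unique and locally Lipschitz in $(w,a)$. With $v_i=P_ix-x$, the first-order condition is

$$\sum_iw_iv_i=0. \tag{9}$$

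Thus $x$ is a weighted average of the points $P_ix$. Since $|P_ix|\le|x|$ for $i\ge1$, we get $|x|\le|a|$, and hence $|v_i|\le2|a|$.

Start from $w_0=1/2$ and $w_i=1/(2M)$ for $i\ge1$, and solve

$$d\log w_i=\langle v_i,\,dY_s-x\,ds\rangle-\tfrac12|v_i|^2ds.$$

The coefficients are bounded and locally Lipschitz in $\log w$. There is therefore a unique strong solution on $[0,1]$. It is a measurable function of $(Y,a)$ that does not involve $\theta$. Define $\bar x=\int_0^1x(w(s))\,ds$.

Itô's formula gives $dw_i=w_i\langle v_i,dY_s-x\,ds\rangle$. By (9), $\sum_iw_i$ stays equal to one, so $w_i(1)\le1$. With $Z_i=\int_0^1\langle v_i,dW\rangle$, this says

$$\int_0^1\Big(\langle v_i,\theta-x\rangle-\tfrac12|v_i|^2\Big)ds+Z_i\le\log\frac1{w_i(0)}. \tag{10}$$

For $i=0$ the integrand equals $\frac12|x-\theta|^2-\frac12|a-\theta|^2$. Taking expectations and using Jensen's inequality gives (6).

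Now let $i\ge1$ and $\theta\in\Gamma_i$. The projection inequality gives $\langle v_i,\theta-x\rangle\ge|v_i|^2$. Put $U_i=\int_0^1|v_i|^2ds$, so that $\mathrm{dist}^2(\bar x,\Gamma_i)\le U_i$ by convexity. By (10),

$$U_i/2+Z_i\le\log(2M).$$

Hence $EU_i\le2\log(2M)$. Also, by the exponential martingale identity,

$$Ee^{U_i/8}\le\sqrt{2M}\;Ee^{-Z_i/2-U_i/8}=\sqrt{2M}.\qquad∎$$

### 7.2 Proof of Lemma 1

Regard all functions as periodic on $\mathbb R$. Let $d^*$ be the uncentered maximal function of $d$. Then $d^*\ge d$ and $\|d^*\|_2\le C\|d\|_2$. For a small constant $c\le1/4$, set

$$\beta=c\gamma/\ell,\qquad L=1+\ell\gamma^{-1}(\gamma\beta)^{-m-1}.$$

**The window.** Call an interval *good* if some polynomial $\Pi$ of degree less than $m$ satisfies $|x-\Pi|\le Ld^*$ on it. Subintervals of good intervals are good. Put

$$\rho(t)=\sup\{r\le1:\ [t-r,t+r]\text{ is good}\}.$$

Then $\rho$ is periodic and 1-Lipschitz, and $\rho\ge\rho_0$.

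Suppose first that $\rho(t)=1$ for some $t$. Then an interval $I$ of length $3/2$ is good. By periodicity, $|\Pi(s+1)-\Pi(s)|\le2Ld^*(s)$ on the first third of $I$. On polynomials of degree less than $m$, this difference operator annihilates only constants. By equivalence of norms, $\Pi$ is within $CL\|d\|_2$ of a constant in $L^2(I)$, and so is $x$. Take $h$ to be that constant.

From now on $\rho<1$ everywhere. Then $I_t=[t-2\rho(t),t+2\rho(t)]$ is not good. Let $\mathcal Au(t)$ be the average of $|u|$ over $I_t$. This is dominated by the convolution of $|u|$ with $\min\{1/(2|s|),1/(4\rho_0)\}1_{|s|\le2}$, so

$$\|\mathcal Au\|_p\le\ell\|u\|_p,\qquad1\le p\le\infty. \tag{11}$$

Fix $g$ as in the lemma and $1\le k\le m$. Let $\Pi_t$ be the Taylor polynomial of $g$ at $t$, of degree $k-1$. On $I_t$,

$$|(g-\Pi_t)^{(j)}|\le(4\rho(t))^{k-j}\mathcal Ag^{(k)}(t),\qquad0\le j<k. \tag{12}$$

Since $I_t$ is not good, some $s\in I_t$ has $|x-\Pi_t|(s)>Ld^*(s)$. Also $|x-g|\le d^*$ and $d^*(s)\ge\mathcal Ad(t)$. Hence

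$$(L-1)\,\mathcal Ad(t)\le(4\rho(t))^k\mathcal Ag^{(k)}(t). \tag{13}$$

**The smoother.** Let $0\le\zeta\le1$ be smooth, supported in $[-1/2,1/2]$, and equal to one on $[-1/4,1/4]$. Define

$$b(t)=\beta\int\zeta\Big(\frac{t-s}{\rho(s)}\Big)ds.$$

Where the integrand is nonzero, $2\rho(t)/3\le\rho(s)\le2\rho(t)$. So $b$ is smooth and periodic, with

$$\tfrac25\beta\rho\le b\le2\beta\rho,\qquad|b^{(j)}|\le C\beta\rho^{1-j}\quad(1\le j\le m). \tag{14}$$

Next rescale a smooth probability density to have support in $[-\gamma,\gamma]$. Its moments of orders $1,\dots,m-1$ are $O(\gamma)$. Cancel them using fixed smooth functions supported in $[-1,1]$ and biorthogonal to $1,u,\dots,u^{m-1}$. The resulting kernel $K$ has integral one, has those moments zero, and satisfies

$$\|K\|_1\le1+C\gamma,\qquad\|K^{(j)}\|_\infty\le C\gamma^{-j-1}\quad(j\le m).$$

Define

$$Sg(t)=\int K(u)\,g(t+b(t)u)\,du,\qquad h=Sx.$$

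The operator $S$ reproduces polynomials of degree less than $m$.

**Accuracy.** The interval $[t-b(t),t+b(t)]$ is good. Subtracting its polynomial gives

$$|h-x|\le L\big(d^*+C\gamma^{-1}(d^*)^*\big).$$

So $\|h-x\|_2\le CL\gamma^{-1}\|d\|_2$, which is the stated bound.

**Smoothness.** Write $h=Sg+S(x-g)$. For the second term, differentiate the kernel $b(t)^{-1}K((s-t)/b(t))$ in $t$. By (14) and then (13),

$$|(S(x-g))^{(k)}|\le C(\gamma\beta)^{-m-1}\rho^{-k}\mathcal Ad\le C(\gamma/\ell)\,\mathcal Ag^{(k)}.$$

By (11), this has $L^p$ norm at most $C\gamma\|g^{(k)}\|_p$.

To evaluate $(Sg)^{(k)}$ at a fixed $t$, we may subtract the fixed polynomial $\Pi_t$ from $g$. The chain rule gives

$$(Sg)^{(k)}(t)=\int K(u)\Big[(1+b'u)^kg^{(k)}(t+bu)+\sum_{j=1}^{k-1}B_{k,j}\,(g-\Pi_t)^{(j)}(t+bu)\Big]du.$$

Here $B_{k,j}$ is a sum of products of $j$ derivatives of $t+b(t)u$, of total order $k$. At least one factor has order two or more, so $|B_{k,j}|\le C\beta\rho^{j-k}$. By (12) and (11), the sum contributes at most $C\beta\ell\|g^{(k)}\|_p\le C\gamma\|g^{(k)}\|_p$ in $L^p$.

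For $|u|\le1$, the map $t\mapsto t+b(t)u$ is a diffeomorphism of the circle with derivative $1+O(\beta)$. By Minkowski's inequality, the leading term has norm at most $\|K\|_1(1+C\beta)\|g^{(k)}\|_p$. Adding the three contributions proves the lemma. ∎

### 7.3 Proof of Lemma 2

If $J_m(g_m)=0$, take $h=g_m$. Otherwise divide all the functions by $J_m(g_m)$. Since $4/(2m+1)\le1$, it suffices to treat the case $J_m(g_m)=1$.

Define $b$ by $\delta=\xi b^{m+1/2}$, where $\xi\le1$ is a small constant chosen below. We seek error $O(b^2)$. If $b>1/2$, the constant $h=\int g_m$ works, by (3).

Let $b\le1/2$. Take a smooth even probability density on $[-1,1]$, rescale it to $[-b,b]$, and let $u_k$ be its convolution with $g_k$. Then $J_k(u_k)\le J_k(g_k)$. For $0\le j\le m+1$,

$$\|(u_k-u_m)^{(j)}\|_\infty\le C\xi b^{m-j},\qquad\|u_m^{(m+j)}\|_\infty\le Cb^{-j}. \tag{15}$$

Let $\Psi$ be smooth, equal to one on $[-1/2,1/2]$ and to zero outside $[-3/4,3/4]$. Put $\chi=\Psi(u_m^{(m)})$ and $D=u_{m-1}-u_m$, and define

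$$h_0=u_m+\chi D=u_{m-1}-(1-\chi)D.$$

By (15), for $j\le m$ the $j$-th derivatives of $\chi D$ and $(1-\chi)D$ are bounded by $C\xi b^{m-j}$.

*Order $m$.* Where $|u_m^{(m)}|>3/4$, we have $h_0=u_m$ locally. Elsewhere $|h_0^{(m)}|\le3/4+C\xi$. So $J_m(h_0)\le1$ for small $\xi$.

*Order $m-1$.* Where $|u_m^{(m)}|<1/2$, we have $h_0=u_{m-1}$ locally. At any other point $t$, the function $v=u_{m-1}^{(m-1)}$ has $|v'(t)|\ge1/4$. Also $\|v''\|_\infty\le C/b$. Taylor's formula, with a step of length a small multiple of $b$, then gives $|v(t)|\le\|v\|_\infty-cb$. For small $\xi$ this margin absorbs the correction $C\xi b$. So $J_{m-1}(h_0)\le J_{m-1}(g_{m-1})$.

*Lower orders.* For $k\le m-2$, (15) gives $J_k(h_0)\le J_k(g_k)+Cb^2$. The kernel is even and $J_2(g_m)\le1$, so $\|h_0-g_m\|_2\le Cb^2$.

Obtain $h$ by multiplying $h_0-\int h_0$ by the largest $\mu\in[0,1]$ that meets all the constraints, keeping the mean. If $\mu<1$, the constraint is active for some $k\le m-2$. By (3),

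$$\|h-h_0\|_2\le(1-\mu)J_k(h_0)=J_k(h_0)-J_k(g_k)\le Cb^2.\qquad∎$$

### 7.4 Proof of Lemma 3

The function $q=\phi^{(m-2)}$ equals $t^2/2-1/32$ for $|t|\le1/4$, and $q(t+1/2)=-q(t)$.

**The peaks of $q$ can be lowered cheaply.** Take $\psi\in C_c^\infty(-1,1)$ with $\psi^{(m-2)}=1$ on $[-1/2,1/2]$. Put $a=1/(16\|\psi^{(m-2)}\|_\infty)\le1/16$. Define, periodically,

$$g_b(t)=\phi(t)+ab^m\big[\psi(t/b)-\psi((t-\tfrac12)/b)\big].$$

Then $\|g_b-\phi\|_2\le C_0b^{m+1/2}$.

For $|t|\le b/2$, the perturbation raises $q$ by $ab^2$. For $b/2\le|t|\le1/4$, we have $q\ge-1/32+b^2/8$, and the perturbation changes $q$ by at most $b^2/16$. Also $g_b^{(m-2)}\le b^2/16$ on $|t|\le1/4$. By symmetry,

$$J_{m-2}(g_b)\le1/32-ab^2.$$

**Lowering them while keeping $J_m\le1$ is expensive.** Suppose first that $\gamma=0$, and put $v=(\phi-h)^{(m-2)}$. The bound on $J_{m-2}(h)$ gives $v(1/2)-v(0)\ge2ab^2$. The bound on $J_m(h)$ gives $v''(t)\cos2\pi t\ge0$ almost everywhere.

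Let $G(t)=1/8-|t|/2$ for $|t|\le1/2$, extended periodically. Then $G''$ is a unit mass at $1/2$ minus a unit mass at $0$. Moreover $G$ has the sign of $\cos2\pi t$, and $|G|\le|\cos2\pi t|/8$. Therefore

$$2ab^2\le\int v''G\le\frac18\int(\phi-h)^{(m)}\cos2\pi t\,dt\le\frac{(2\pi)^m}8\|\phi-h\|_2.$$

This is the claim for $\gamma=0$, with $c_0=8a(2\pi)^{-m}$. For $\gamma>0$, apply it to $h/(1+\gamma)$ and use $\|\phi\|_2\le1$. ∎

### 7.5 Proof of Theorem 3

In this proof $J_k=J_{k,p}$, and $f_j$ denotes a complex Fourier coefficient.

**(b) implies (a).** Suppose $C_1<c_p$, and choose $\xi>0$ with $(1+\xi)C_1<c_p$. By duality and Fejér approximation, there is a trigonometric polynomial $\psi$ with

$$\int\psi\cos2\pi t\,dt=\tfrac12,\qquad\|\psi\|_p\le\frac{1+\xi}{2\|\cos\|_{p'}}.$$

Averaging over symmetries, we may take $\psi$ even, with $\psi(t+1/2)=-\psi(t)$. Then $\psi=\cos2\pi t+\sum_{j\ge3}a_j\cos2\pi jt$.

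Let $f=\cos2\pi t$. For $k$ divisible by four, put

$$g_k=f+\sum_{j\ge3}a_jj^{-k}\cos2\pi jt.$$

Then $J_k(g_k)=(2\pi)^k\|\psi\|_p$. For fixed $n$, $P_{g_k}\to P_f$ in total variation as $k\to\infty$. Hence the events $\{J_k(\hat f_n)\le C_1(2\pi)^k\|\psi\|_p\}$ occur infinitely often with $P_f$-probability at least $1-\alpha_n$.

When they do, $\hat f_n$ has no frequency above one. Its first harmonic then has amplitude at most

$$C_1\|\psi\|_p/\|\cos\|_p\le(1+\xi)C_1/c_p<1.$$

So $\hat f_n$ is inconsistent at $f$.

**(a) implies (b).** Let $B_n$ be the set of functions whose coefficients of order $|j|\le n$ are within $n^{-1/4}$ of the observed ones. It contains $f$ with probability tending to one, uniformly in $f$. Take a pilot consistent on $L^2$, such as the Fourier projection estimate of degree $\lfloor\sqrt n\rfloor$. Let $\hat f_n$ be its projection onto

$$\Gamma_n=\{h:\ J_k(h)\le c_p\inf_{B_n}J_k\ \ \forall k\ge1\}.$$

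The smoothness guarantee holds whenever $f\in B_n$.

Projections are contractions. So for consistency it suffices to find $h$, arbitrarily near $f$, that lies in $\Gamma_n$ whenever $n$ is large and $f\in B_n$. For constant $f$ take $h=f$.

Otherwise, let $e_{k,n}$ be the infimum of $J_k(g)$ over all $g$ with $|g_j-f_j|\le2n^{-1/4}$ for $|j|\le n$. If $f\in B_n$, then $\inf_{B_n}J_k\ge e_{k,n}$. Applying Fejér means of fixed degree, and then letting the degree grow, shows that

$$\liminf_ne_{k,n}\ge J_k(f)>0\quad\text{for each }k. \tag{16}$$

Hölder's inequality against a translate of $\cos2\pi jt$ gives, for $1\le j\le n$ and all $k$,

$$c_p\,e_{k,n}\ge2\|\cos\|_p\,(2\pi j)^k\,(|f_j|-2n^{-1/4}). \tag{17}$$

If $f$ is a trigonometric polynomial, let $u=f$ and let $j$ be its degree. If not, let $u$ be a Fejér mean close to $f$, and choose $j>\deg u$ with $f_j\ne0$. In both cases $J_k(u)$ is finite, $J_k(u)\le J_k(f)$, and

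$$\limsup_k\,(2\pi j)^{-k}J_k(u)\le2\|\cos\|_p|f_j|.$$

Take $h=(1-\xi)u$ with $\xi>0$ small. By (17), there is $k_0$ such that, for large $n$, $J_k(h)\le c_pe_{k,n}$ for all $k\ge k_0$. The finitely many remaining orders follow from (16), since $c_p\ge1$. ∎
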